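\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\id{\mathrm{I}}
\newcommand\rme{\mathrm{e}}
\newcommand\rmd{\mathrm{d}}
\newcommand\ind[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{When is mini-batching necessary?\\ Stochastic Gradient Descent with infinite-variance covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that growing mini-batches can be necessary for stochastic gradient descent (SGD) to
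converge at all. We study least squares with covariates that are regularly varying with index
$\alpha<2$, so that the mean gradient does not exist. We prove three results. First, convergence
is decided by the sign of a Lyapunov exponent, which depends on the schedule only through the
expected number of large observations per batch. Second, for isotropic covariates in $\R^d$ there
is an explicit critical index $\alpha_d$, with $2-\alpha_d\sim\sqrt{8/(\pi d)}$. Above it, SGD
converges without batching. Below it, no choice of learning rates and batch sizes gives
convergence. Third, for every $\alpha$ close to $2$ we construct covariates for which SGD with
bounded batches fails for every sequence of learning rates, while SGD with growing batches
converges at the optimal rate $n^{-1/\alpha}$.
\end{abstract}

\section{Introduction}

Since the work of Robbins and Monro \cite{RM}, stochastic gradient descent (SGD) has been analysed
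as a perturbation of the deterministic descent along the mean gradient. This remains so in the
recent theory for gradient noise with infinite variance. That theory includes moment bounds and
stable limits for averages \cite{Wang,LLRW}, stable limits for the last iterate \cite{BMY}, tail
asymptotics \cite{LLWW} and confidence regions \cite{BGY}.

Głowacki, Kulik and Soulier \cite{GKS} extend the theory to time-dependent batch sizes $b_i$, and
they ask what is gained by batching. In their rates for the last iterate, the learning rate
$\gamma_i$ is replaced by $\gamma_i/b_i$. Batching thus changes the speed of the algorithm, but it
is never needed for convergence. Their motivating example is a linear regression in which the
expected loss is infinite. The mean gradient is still finite there, because the heavy tails are in
the errors and the covariates have finite variance.

A second line of work keeps the learning rate and the batch size fixed and treats least squares
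SGD as an affine stochastic recursion \cite{GSZ,HM,DM}. A negative top Lyapunov exponent then
gives a stationary law, which typically has a power tail. Damek and Mentemeier \cite{DM} give a
formula for the exponent under rotation invariance. They point out that the set of learning rates
for which it is negative is hard to determine, and they show that it contains all small rates
under moment assumptions.

In this paper we take the regression example of \cite{GKS} and put the heavy tails in the
covariates. The mean gradient is then undefined, and there is no deterministic descent to compare
with. The statistical problem becomes easier, since rates faster than $\sqrt n$ are available
\cite{DW}. Whether SGD converges, however, is no longer clear.

In Section~\ref{sec:criterion} we associate with a schedule its \emph{load}
$\delta_i=b_i\pr(\gamma_i\|X\|^2>b_i)$, where $X$ is the covariate vector. If $\delta_i\to t$, the
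sign of a Lyapunov exponent $\lambda(t)$ separates convergence from exponential divergence. Bounded
batches only give access to $t=0$, so the question is whether some $t>0$ can do better. In
Section~\ref{sec:iso} we show that for isotropic covariates it cannot. We compute the critical tail
index, and we prove that below it every schedule fails, with no regularity condition on the
schedule. In Section~\ref{sec:necessary} we prove our main result: there are covariates with
$\lambda(0)>0$ and $\lambda(t)<0$ for some $t>0$. For them, SGD converges only if the batches grow.
Methods that transform the gradient, such as sign SGD, are known to fail with small batches because
the transformation creates a bias \cite{KRSJ}. We know of no earlier result of this kind for
unmodified SGD on least squares.

The criterion combines the point process technique of \cite{KS,GKS} with an argument of
Furstenberg and Kifer \cite{FK}. The isotropic result comes from a rearrangement inequality, which
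yields a supermartingale inside each batch. For the main result we let the covariates live on a
graph of large girth. The error then spreads like a branching random walk, which we study by the
first moment and embedded Galton--Watson methods of Kingman \cite{Kingman} and Biggins
\cite{Biggins}. The advantage of batching turns out to be the defect in Minkowski's inequality.

Our results concern least squares and deterministic schedules, and we do not decide the boundary
case $\lambda(t)=0$. Section~\ref{sec:prel} contains the model and the notation. Auxiliary lemmas
are proved in the appendix.

\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. The positive
constants $c,C$ may change from line to line. Let $(X_j,\epsilon_j)$, $j\ge1$, be independent copies
of $(X,\epsilon)\in\R^d\times\R$, and let $Y_j=X_j^\top\theta^*+\epsilon_j$.

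A \emph{schedule} is any deterministic sequence of learning rates $\gamma_i>0$ and batch sizes
$b_i\ge1$. Let $\Omega_1,\Omega_2,\dots$ be consecutive sets of indices with $|\Omega_i|=b_i$. From
a deterministic $\theta_0$, SGD for the square loss computes
\[
\theta_i=\theta_{i-1}-\frac{\gamma_i}{b_i}\sum_{j\in\Omega_i}X_j(X_j^\top\theta_{i-1}-Y_j)\;.
\]
After $N$ iterations it has used $n=b_1+\dots+b_N$ observations. The schedule is \emph{consistent}
if $\theta_N\to\theta^*$ in probability. With $\eta_i=\gamma_i/b_i$ and
$\Delta_i=\theta_i-\theta^*$, we have
\begin{equation}\label{eq:rec}
\Delta_i=M_i\Delta_{i-1}+\eta_i\sum_{j\in\Omega_i}X_j\epsilon_j\;,\qquad
M_i=\id-\eta_i\sum_{j\in\Omega_i}X_jX_j^\top\;.
\end{equation}

\subsection{Regular variation}

Let $\overline F(r)=\pr(\|X\|>r)$. The following two assumptions hold throughout.

\begin{assumption}\label{ass:X}
The vector $X$ is almost surely nonzero and is regularly varying with index $\alpha\in(0,2)$. That
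is, $\pr(X/r\in\cdot)/\overline F(r)$ converges vaguely, as $r\to\infty$, to a measure $\nu$ with
polar form $\alpha r^{-\alpha-1}\rmd r\,\sigma(\rmd u)$. The support of the spectral measure $\sigma$
spans $\R^d$. There is a constant $C$ such that, for every unit vector $y$, the law of $|X^\top y|$
restricted to $(0,\infty)$ has a density bounded by $C\overline F(r)/r$.
\end{assumption}

\begin{assumption}\label{ass:eps}
The error $\epsilon$ is independent of $X$, is centred and has no atoms. Moreover,
$\E|\epsilon|^\kappa<\infty$ for some $\kappa\in(\max(\alpha,1),2]$.
\end{assumption}

The density bound excludes resonances such as $\pr(\eta_iX^2=1)>0$ when $d=1$. We call $\sigma$
\emph{irreducible} if its support is not contained in $V\cup V^\perp$ for any subspace
$V\ne\{0\},\R^d$.

\begin{example}\label{ex}
The multivariate Student law with $\alpha$ degrees of freedom satisfies Assumption~\ref{ass:X}, with
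$\sigma$ uniform. The assumption also holds for $X=RG$, where $\pr(R>r)=r^{-\alpha}$ for $r\ge1$, and
$G$ is independent of $R$, is nonzero, has finite variance and is not carried by a hyperplane.
Indeed, by Breiman's lemma $\overline F(r)\sim r^{-\alpha}\E\|G\|^\alpha$, and $\nu$ is proportional
to the image of $r^{-\alpha-1}\rmd r\,\pr(G\in\rmd g)$ under $(r,g)\mapsto rg$. Conditioning on $G$
shows that the density of $|X^\top y|$ is at most $\alpha\pr(|X^\top y|>r)/r$.
\end{example}

Set
\[
\beta=\alpha/2\in(0,1)\;,\qquad p_\eta=\pr(\eta\|X\|^2>1)\;,\qquad\delta_i=b_i\,p_{\eta_i}\;.
\]
We call $\delta_i$ the \emph{load} of iteration $i$. Let $x=\sqrt\eta X$ with $\eta\le1$. For
$u>\alpha$ and $0<s<\beta$, Karamata's theorem \cite{BGT} gives
\begin{equation}\label{eq:kar}
\begin{gathered}
\E[\min(\|x\|,1)^u]\le C_up_\eta\;,\qquad \E[(1+\|x\|^2)^s]\le1+C_sp_\eta\;,\\
\limsup_{\eta\to0}p_\eta^{-1}\E[\|x\|^2\ind{\|x\|\le h}]\le Ch^{2-\alpha}\;.
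\end{gathered}
\end{equation}

\subsection{The limiting matrices}

Let $(t_k,x_k)$ be the points of a Poisson process on $(0,\infty)\times(\R^d\setminus\{0\})$ with
mean measure $\rmd t\,\nu(\rmd x)$. Since $\alpha<2$, the sum $\sum_{t_k\le T}\|x_k\|^2$ is finite.
We may therefore define
\[
\Pi_T=\prod_{t_k\le T}(\id-x_kx_k^\top)\;,\qquad A_0=\Pi_1\;,\qquad
A_t=\id-\sum_{t_k\le t}x_kx_k^\top\quad(t>0)\;.
\]
In all products, later factors stand on the left. The matrix $A_0$ describes many iterations of
small load, and $A_t$ describes one iteration of load $t$. Let $A_t^{(m)}$ be the product of $m$
independent copies of $A_t$. The top Lyapunov exponent is
\[
\lambda(t)=\lim_{m\to\infty}\frac1m\E\log\|A_t^{(m)}\|\;,\qquad t\ge0\;.
\]
By the Furstenberg--Kesten theorem, it is also the almost sure limit of $m^{-1}\log\|A_t^{(m)}\|$.

\section{Convergence criterion and moment bound}\label{sec:criterion}

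Let $\tau_N=\sum_{i\le N}\min(\delta_i,1)$.

\begin{theorem}\label{th:criterion}
\begin{enumerate}[(i)]
\item Every consistent schedule satisfies
\begin{equation}\label{eq:RM}
\eta_i\to0\;,\qquad\sum_i\delta_i=\infty\;.
\end{equation}
\item Assume \eqref{eq:RM}, $\delta_i\to t<\infty$ and $\lambda(t)<0$. Then the schedule is
consistent. Moreover, there are $s,\mu>0$, depending only on $\nu$ and $t$, such that if
$|\log(\eta_i/\eta_{i-1})|\le\mu\delta_i$ for all large $i$, then
\[
\E\|\theta_N-\theta^*\|^s=O\big((\gamma_N/b_N)^{s/2}\big)\;.
\]
\item Assume \eqref{eq:RM} and $\delta_i\to t\le\infty$. Assume either that $t=\infty$, or that
$\lambda(t)>0$ and $\sigma$ is irreducible. Then
$\pr(\|\theta_N-\theta^*\|>\rme^{c\tau_N})\to1$ for some $c>0$.
\item There is $\delta^*<\infty$ such that no schedule with $\liminf\delta_i>\delta^*$ is
consistent. If $\lambda(0)>0$ and $\sigma$ is irreducible, there is $\delta_*>0$ such that no
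schedule with $\limsup\delta_i<\delta_*$ is consistent.
\end{enumerate}
\end{theorem}

\paragraph{Comments:}
\begin{enumerate}
\item The condition $\sum\delta_i=\infty$ replaces the classical condition $\sum\gamma_i=\infty$.
\item In \cite{GKS}, a constant learning rate gives convergence when $b_i\to\infty$. Here such a
schedule has $\delta_i\to\infty$, so it diverges for every $\alpha<2$.
\item In case (iii), Polyak--Ruppert averaging does not help when $\tau_N/\log N\to\infty$. Indeed,
tightness of the averages would imply $\theta_N=O_P(N)$.
\end{enumerate}

\paragraph{Complexity comparison.}
Suppose that $\overline F(r)\sim C_0r^{-\alpha}$. If $\eta_i\to0$, then
\begin{equation}\label{eq:load}
\delta_i\sim C_0\big(\gamma_ib_i^{2/\alpha-1}\big)^{\alpha/2}\;.
\end{equation}
If $\lambda(0)<0$, take $b_i=1$ and $\gamma_i=\gamma i^{-2/\alpha}$ with $\gamma$ large. If
$\lambda(t)<0$ for some $t>0$, take $\gamma_i=(t/C_0)^{2/\alpha}b_i^{1-2/\alpha}$ and
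$b_i=\lceil q^i\rceil$ with $q>1$ close to $1$. In both cases (ii) applies and gives
\[
\theta_N-\theta^*=O_P(n^{-1/\alpha})\;.
\]
The second schedule uses only $O(\log n)$ iterations. For Gaussian errors, no estimator has a
better rate uniformly in $\theta^*$. Indeed, given the covariates, the Kullback--Leibler divergence
between $\theta^*$ and $\theta^*+h$ is at most
$C\|h\|^2\sum_{j\le n}\|X_j\|^2=O_P(\|h\|^2n^{2/\alpha})$.

\begin{proof}[Proof of Theorem~\ref{th:criterion}]
(i) Suppose that $\eta_N\ge c$ along a subsequence. Lemma~\ref{lem:anti} with $i=N$ shows that
$\pr(\|\Delta_N\|\le h)\le1/2$ along it, for some $h>0$. Suppose next that $\sum\delta_i<\infty$.
Then $\eta_i\to0$. By Lemma~\ref{lem:batch}(b), we can apply Lemma~\ref{lem:anti} with a fixed large
$i$ and with $B$ independent of $N$. This again excludes consistency.

For $t<\infty$ and an integer $m$, we cut the iterations into consecutive blocks. If $t>0$, each
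block has $m$ iterations. If $t=0$, a block ends as soon as its total load reaches $m$. All late
blocks have total load at most $T=m(t+1)+1$. By Lemma~\ref{lem:block}, their matrix products $\Pi$
converge in law to $A_t^{(m)}$.

(ii) Choose $m$ with $\E\log\|A_t^{(m)}\|<0$. Then choose $s\in(0,\beta)$ and $\varrho$ with
$\E\|A_t^{(m)}\|^s<\varrho<1$. By the moment bounds of Lemma~\ref{lem:block}, the variables
$\|\Pi\|^s$ are uniformly integrable, so $\E\|\Pi\|^s\le\varrho$ for all late blocks.

Let $u_k$ be the value of $\E\|\Delta_i\|^s$ at the end of block $k$. It is finite because
$2s<\alpha$. Let $\hat\eta_k$ be the largest $\eta_i$ in that block. Since $s<1$, independence and
Lemma~\ref{lem:block} give, for large $k$ and for $N$ in block $k$,
\[
u_k\le\varrho u_{k-1}+C\hat\eta_k^{s/2}\;,\qquad
\E\|\Delta_N\|^s\le Cu_{k-1}+C\hat\eta_k^{s/2}\;.
\]
Hence $\E\|\Delta_N\|^s\to0$. Under the additional condition, $\eta_i$ varies by a factor at most
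$\rme^{2\mu T}$ over two consecutive blocks. If $\varrho\rme^{s\mu T}<1$, the sequence
$u_k/\hat\eta_k^{s/2}$ is therefore bounded, and the moment bound follows.

(iii) Let $t<\infty$. By Lemma~\ref{lem:FK}, we can choose $m$ with
$\inf_{\|y\|=1}\E\log\|A_t^{(m)}y\|>0$. By Lemma~\ref{lem:block}, the variables $|\log\|\Pi y\||$
have an exponential moment that is bounded over late blocks and unit vectors $y$. Weak convergence
and compactness of the sphere then give $\inf_y\E\log\|\Pi y\|\ge c$ for all late blocks. For small
$s>0$, Taylor's formula yields
\begin{equation}\label{eq:neg}
\sup_{\|y\|=1}\E\|\Pi y\|^{-s}\le1-cs+Cs^2<1\;.
\end{equation}
If $t=\infty$, Lemma~\ref{lem:batch}(c) gives such a bound for blocks of one iteration.

Each block adds at most a constant to $\tau_N$. We iterate \eqref{eq:neg} and use
Lemma~\ref{lem:block} for the last, incomplete block. For a fixed late block end $i$, this gives
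\[
\sup_{\|y\|=1}\E\|M_N\cdots M_{i+1}y\|^{-s}\le C\rme^{-c'\tau_N}\;.
\]
Now apply Lemma~\ref{lem:anti} with $h=\rme^{c\tau_N}$ and $cs<c'$.

(iv) By (i), we may assume \eqref{eq:RM}. The proof of (iii) for $t=\infty$ only used that
eventually $\delta_i\ge\delta^*$, with $\delta^*$ from Lemma~\ref{lem:batch}(c). For $t=0$, there is
$\delta_*>0$ such that $\inf_y\E\log\|\Pi y\|\ge c$ for every block whose loads are all at most
$\delta_*$. Otherwise a sequence of blocks would contradict Lemma~\ref{lem:block}; note that small
loads force small $\eta_i$. The proof of (iii) now applies.
\end{proof}

\section{Isotropic covariates: batching does not help}\label{sec:iso}

Let $\phi_d\in[0,\pi/2]$ be the angle between a fixed line and a uniformly distributed line in
$\R^d$. Define
\[
\Psi_d(\beta)=\E\big[\cos^\beta(\phi_d)\cos(\beta(\pi-\phi_d))\big]\;.
\]

\begin{theorem}\label{th:iso}
The equation $\Psi_d(\alpha/2)=0$ has a unique root $\alpha_d\in(0,2)$. We have $\alpha_1=1$,
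$\alpha_d>1$ for $d\ge2$, and $2-\alpha_d\sim\sqrt{8/(\pi d)}$ as $d\to\infty$. If $\sigma$ is
uniform, then $\lambda(0)=\pi\Psi_d(\beta)/\sin(\pi\beta)$, and the following statements hold.
\begin{enumerate}[(i)]
\item If $\alpha>\alpha_d$, every schedule with $\delta_i\to0$ and $\sum\delta_i=\infty$ is
consistent.
\item If $\alpha<\alpha_d$, no schedule is consistent. In fact, every schedule satisfies
\[
\lim_{h\to0}\ \sup_{N\ge1}\ \sup_{z\in\R^d}\pr(\|\theta_N-z\|\le h)=0\;.
\]
\end{enumerate}
If $\alpha<1$, the conclusion of (ii) holds for every $\sigma$.
\end{theorem}

\paragraph{Comments:}
\begin{enumerate}
\item Only the spectral measure has to be isotropic, not the law of $X$.
\item For Student covariates with any $\alpha<2$ degrees of freedom, SGD cannot be made consistent
once the dimension is large. The critical dimension is equivalent to $8/(\pi(2-\alpha)^2)$ as
$\alpha\to2$.
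\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:iso}]
We start with the root. We have $\Psi_1(\beta)=\cos(\pi\beta)$. For $d\ge2$, the function $\Psi_d$
is positive on $(0,1/2]$, and $\Psi_d(1)=-1/d$. Let $1/2<\beta<\beta'\le1$, and let
$h_\beta(\phi)$ be the integrand in $\Psi_d(\beta)$. It has the sign of $\phi-\phi^*$, where
$\phi^*=\pi-\pi/(2\beta)$. Hence, for $\phi<\pi/2$,
\[
h_{\beta'}(\phi)<\cos^{\beta'-\beta}(\phi)\,h_\beta(\phi)
\le\cos^{\beta'-\beta}(\phi^*)\,h_\beta(\phi)\;.
\]
Thus $\Psi_d(\beta)\le0$ implies $\Psi_d(\beta')<0$, and the root is unique.

With $\psi=\pi/2-\phi_d$, the equation $\Psi_d(\beta)=0$ becomes
\[
\tan\frac{\pi(1-\beta)}2=\frac{\E[\sin^\beta(\psi)\sin(\beta\psi)]}{\E[\sin^\beta(\psi)\cos(\beta\psi)]}\;.
\]
The variable $\sqrt d\,\psi$ converges in law and with all moments to $|Z|$, where $Z$ is standard
normal. So the right-hand side is equivalent to $\beta d^{-1/2}\E|Z|^{1+\beta}/\E|Z|^\beta$,
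uniformly in $\beta\in[1/2,1]$. The root therefore tends to $1$ and satisfies
$1-\beta\sim\sqrt{2/(\pi d)}$.

For unit vectors $v$ and $y$, define
\begin{equation}\label{eq:ell}
\ell(v,y)=\int\log\|v-xx^\top y\|\,\nu(\rmd x)\;.
\end{equation}
Here $y$ represents the error at the start of a batch, and $v$ the direction of the partly updated
error. The identity
\[
\int_0^\infty\log(1+za)\,\beta a^{-\beta-1}\rmd a=\frac{\pi z^\beta}{\sin(\pi\beta)}
\]
holds for $z>0$, hence for $z\in\mathbb C\setminus(-\infty,0]$. Its real part extends by continuity
to $z<0$. Let $\phi(u)\in[0,\pi]$ be the angle between $v$ and $\mathrm{sign}(u^\top y)u$. Taking
$z=|u^\top y|\rme^{\mathrm i(\pi-\phi(u))}$, we obtain
\begin{equation}\label{eq:ellformula}
\ell(v,y)=\frac\pi{\sin(\pi\beta)}\int|u^\top y|^\beta\cos(\beta(\pi-\phi(u)))\,\sigma(\rmd u)\;.
\end{equation}
If $\alpha<1$, the cosine is at least $\cos(\pi\beta)>0$. Since the support of $\sigma$ spans
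$\R^d$, we get $\inf\ell>0$ in that case.

Let now $\sigma$ be uniform. The integral in \eqref{eq:ellformula} equals
$2\int(u^\top y)_+^\beta\,k(u^\top v)\,\sigma(\rmd u)$, where $k(w)=\cos(\beta(\pi-\arccos w))$ is
decreasing. Under $\sigma$, the variables $u^\top v$ and $u^\top y$ have the same law. Among all
couplings of two given laws, the expected product is smallest when the variables are oppositely
ordered. Therefore
\[
\ell(v,y)\ge\ell(y,y)=\frac{\pi\Psi_d(\beta)}{\sin(\pi\beta)}\;.
\]
The compensation formula gives $\E\log\|\Pi_Ty\|=T\ell(y,y)$. Thus $\lambda(0)=\ell(y,y)$ by
Lemma~\ref{lem:FK}, and (i) follows from Theorem~\ref{th:criterion}.

In the remaining cases, $\inf\ell>0$. We prove below that there are then $s,\bar\eta>0$ such that
\begin{equation}\label{eq:allb}
\E\Big\|y-\eta\sum_{j=1}^bX_jX_j^\top y\Big\|^{-s}\le1
\qquad\text{for all }\eta\le\bar\eta,\ b\ge1,\ \|y\|=1\;.
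\end{equation}
Given $N$, let $i\le N$ be the last index with $\eta_i>\bar\eta$, or $i=1$ if there is none. Then
$\eta_i\ge\min(\eta_1,\bar\eta)$, and Lemma~\ref{lem:anti} applies with $B=1$. This proves (ii) and
the last assertion.
\end{proof}

\begin{proof}[Proof of \eqref{eq:allb}]
Take $s$ and $\eta'$ from Lemma~\ref{lem:one}, and let $\eta$ be so small that
$h=\eta/\eta'\le1/2$. Set
\[
z_k=y-\eta\sum_{j\le k}X_jX_j^\top y\;,\qquad f(z)=\min(\|z\|^{-s},h^{-s})\;.
\]
If $\|z_k\|\ge h$, we apply Lemma~\ref{lem:one} with $\eta/\|z_k\|$ in place of $\eta$ and get
\[
\E[f(z_{k+1})\mid z_k]\le f(z_k)\big(1-c\,p_{\eta/\|z_k\|}\big)\;.
\]
If $\|z_k\|<h$, then $f(z_k)$ is the maximum of $f$. So $f(z_k)$ is a supermartingale, and its
conditional mean decreases by at least $cp_\eta$ when $\|z_k-y\|\le1/2$. By \eqref{eq:kar},
\[
\pr(\|z_k-y\|>1/2)\le2k\,\E[\min(\eta\|X\|^2,1)]\le Ckp_\eta\;.
\]
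We sum the decreases over the indices $k<b$ with $Ckp_\eta\le1/2$. With $\delta=bp_\eta$, this gives
$\E f(z_b)\le1-c\min(\delta,1)$. By Lemma~\ref{lem:batch}(a),
\[
\E\|z_b\|^{-s}\le1-c\min(\delta,1)+C\min(\delta,1)h^{s_0}\;.
\]
The right-hand side is at most $1$ for small $\eta$, whatever the value of $b$.
\end{proof}

\section{Covariates for which batching is necessary}\label{sec:necessary}

Without isotropy, the conclusion of the previous section fails.

\begin{theorem}\label{th:main}
There is $\alpha_*<2$ with the following property. For every $\alpha\in(\alpha_*,2)$, there are a
dimension $d$ and a vector $X$ satisfying Assumption~\ref{ass:X}, with
$\overline F(r)\sim C_0r^{-\alpha}$, such that the following statements hold for all $\theta_0$,
$\theta^*$ and all errors satisfying Assumption~\ref{ass:eps}.
\begin{enumerate}[(i)]
\item No schedule with bounded batch sizes is consistent, whatever the learning rates. More
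precisely, there are $c_1,c_2\in(0,\infty)$ such that every consistent schedule satisfies
\[
\gamma_i/b_i\to0\;,\qquad\limsup_i\gamma_ib_i^{2/\alpha-1}\ge c_1\;,\qquad
\liminf_i\gamma_ib_i^{2/\alpha-1}\le c_2\;.
\]
\item There is $\gamma_*>0$ such that every schedule with $b_i\to\infty$ and
$\gamma_i=\gamma_*b_i^{1-2/\alpha}$ is consistent. If $b_i=\lceil q^i\rceil$ with $q>1$ close enough
to $1$, then $\theta_N-\theta^*=O_P(n^{-1/\alpha})$.
\end{enumerate}
\end{theorem}

\paragraph{Comments:}
\begin{enumerate}
\item Among polynomial schedules $\gamma_i\sim\gamma i^{-\rho}$, $b_i\sim bi^r$, only those with
$r>0$ and $\rho=r(2/\alpha-1)$ can be consistent.
\item Take a schedule from (ii), and process the observations of batch $i$ one at a time with
learning rate $\gamma_i/b_i$. Every observation keeps its weight, but the algorithm now diverges.
This follows from Theorem~\ref{th:criterion}(iii), since the proof shows that $\lambda(0)>0$.
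\item The dimension is of order $(2-\alpha)^{-2}$, with a very large constant that we have not tried
to reduce.
\end{enumerate}

The proof uses an auxiliary system on a graph, which will describe the squared norms of groups of
coordinates of the error. Let $Z$ be standard normal, and let $m(s)=\E|Z|^{-s}$. For $s\in(0,1)$ we
have $1\le m(s)\le C/(1-s)$. Let $S$ be the subordinator with
$\E\rme^{-uS(t)}=\rme^{-t\sqrt{2u}}$. Then $S(t)$ has the law of $t^2/Z^2$. The square roots of its
jumps form a Poisson process with mean measure $\rmd t\,\sqrt{2/\pi}\,r^{-2}\rmd r$.

Let $(\mathcal V,\mathcal E)$ be a finite simple $K$-regular graph, and let $S_v$, $v\in\mathcal V$,
be independent copies of $S$. Let $B_v$ be the matrix indexed by $\mathcal E$ whose entry $(e,e')$
is $1$ if both edges contain $v$, and $0$ otherwise. For $a>0$, define the time-ordered product
over all jumps
\begin{equation}\label{eq:Phi}
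\Phi_T=\rme^{-2aT}\prod_{t\le T,\ v\in\mathcal V}\big(\id+(S_v(t)-S_v(t-))B_v\big)\;.
\end{equation}
We write $|\cdot|_1$ for the $\ell^1$ norm on $\R^{\mathcal E}$, and $\mathbf 1_e$ for the basis
vectors.

\begin{proposition}\label{prop:graph}
There exist $K\ge3$, $s\in(0,1)$, $a>0$, $T>0$ and a finite connected simple $K$-regular graph such
that
\begin{gather}
(K+\sqrt K)\,m(s)<a^s\;,\label{eq:stable}\\
\min_{e\in\mathcal E}\E\log|\Phi_T\mathbf 1_e|_1>0\;.\label{eq:unstable}
\end{gather}
\end{proposition}

The first inequality will make SGD with batches stable. The second will make SGD with small loads
unstable.

\begin{proof}
\emph{Step 1: a strict Minkowski inequality.} Let $J=(J_1\ge J_2\ge\cdots)$ be the ranked square
roots of the jumps of $S$ on $[0,1]$. Its $\ell^2$ norm $\|J\|$ has the law of $1/|Z|$. Let
$u_1,u_2,\dots$ be i.i.d., independent of $J$, with a density bounded by $1$. Define
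$\varphi(t)\in\ell^2$ by
\[
\varphi_j(t)=J_j\rme^{-(t-u_j)}\ind{t\ge u_j}\;.
\]
Since $\int\varphi(t)\rmd t=J$, we have
\begin{equation}\label{eq:mink}
\int\|\varphi(t)\|\rmd t-\|J\|
=\int\Big(\|\varphi(t)\|-\frac{\langle\varphi(t),J\rangle}{\|J\|}\Big)\rmd t\;,
\end{equation}
and the integrand on the right is non-negative.

The event $\mathcal B=\{J_2\ge1,\ \|J\|\le3\}$ has positive probability. The event
$\{|u_1-u_2|\ge1/4\}$ has probability at least $1/2$. Suppose that both occur, and let $t$ lie in
the interval of length $1/4$ that starts at $\min(u_1,u_2)$. Then one of $\varphi_1(t),\varphi_2(t)$
vanishes, and the other is at least $\rme^{-1/4}$. By the Cauchy--Schwarz inequality,
$\langle\varphi(t),J\rangle\le\sqrt{8/9}\,\|\varphi(t)\|\|J\|$. So \eqref{eq:mink} is at least
$\frac14\rme^{-1/4}(1-\sqrt{8/9})>1/100$.

It follows that $\int\|\varphi(t)\|\rmd t$ stochastically dominates
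\[
U=\|J\|+\frac{\xi\,\mathbf 1_{\mathcal B}}{100}\;,
\]
where $\xi$ is an independent Bernoulli variable with mean $1/2$. The law of $U$ does not depend on
the density of the $u_j$. Let $m^*(s)=\E U^s$. Then $m^*(s)=\infty$ for $s\ge1$, and
\begin{equation}\label{eq:gap}
m^*(s)\ge m(s)+cs\;,\qquad s\in(0,1)\;,
\end{equation}
with an absolute constant $c>0$.

\emph{Step 2: the choice of $K$, $a$ and $s$.} Define
\[
a_K=\inf_{0<s<1}\big((K+\sqrt K)m(s)\big)^{1/s}\;,\qquad
a_K^*=\inf_{0<s<1}\big((K-1)m^*(s)\big)^{1/s}\;.
\]
We claim that $a_K^*>a_K$ for large $K$. The choice $s=1-1/\log K$ gives $a_K\le CK\log K$. Consider
any $s$ with $((K-1)m^*(s))^{1/s}\le2a_K$. For large $K$, this forces $s\ge1/2$ and
$m(s)\le C\log K$. By \eqref{eq:gap},
\[
(K-1)m^*(s)\ge(K-1)\Big(1+\frac c{\log K}\Big)m(s)
\ge\Big(1+\frac{c}{2\log K}\Big)(K+\sqrt K)m(s)\;.
\]
Raising this inequality to the power $1/s>1$ proves the claim. Fix such a $K$, and fix
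\[
a_K<a<a'<a''<a_K^*\;.
\]
Then \eqref{eq:stable} holds for some $s\in(0,1)$.

\emph{Step 3: growth along a path.} Let $S_1,S_2,\dots$ be independent copies of $S$. Set $g_0=1$
and
\[
g_k(t)=\Big(\int_0^tg_{k-1}(u-)^2\,\rmd S_k(u)\Big)^{1/2}\;,\qquad
L_k=\int_0^\infty\rme^{-a't}g_k(t)\,\rmd t\;.
\]
Each $g_k$ is non-decreasing and positive on $(0,\infty)$. It grows at most polynomially, because
$g_k^2\le S_1\cdots S_k$. Hence $0<L_k<\infty$.

Condition on $S_1,\dots,S_{k-1}$, and let $f(u)=\rme^{-a'u}g_{k-1}(u-)/L_{k-1}$. This is a
probability density, and $f\le a'$ because $g_{k-1}$ is non-decreasing. The points
$\big(u,f(u)\sqrt{S_k(u)-S_k(u-)}\big)$ form a Poisson process with mean measure
$f(u)\rmd u\,\sqrt{2/\pi}\,r^{-2}\rmd r$. Thus their ranked second coordinates have the law of $J$,
and the corresponding times $t_j$ are i.i.d.\ with density $f$, independently of $J$. Moreover,
\[
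\rme^{-a't}g_k(t)=L_{k-1}\Big(\sum_jJ_j^2\,\rme^{-2a'(t-t_j)}\ind{t\ge t_j}\Big)^{1/2}\;.
\]
We apply Step 1 with $u_j=a't_j$. It shows that $a'L_k/L_{k-1}$ stochastically dominates $U$,
conditionally on the past. By induction, $(a')^kL_k/L_0$ stochastically dominates a product
$U_1\cdots U_k$ of independent copies of $U$.

Cramér's theorem \cite[Corollary~2.2.19]{DZ} gives
\[
\lim_{k\to\infty}(K-1)\,\pr\big(U_1\cdots U_k\ge(a'')^k\big)^{1/k}
=\inf_{r\ge0}(K-1)(a'')^{-r}m^*(r)\;.
\]
The function on the right is at least $(a_K^*/a'')^r$, and it tends to $K-1$ as $r\to0$. So the
infimum exceeds $1$. Consequently,
\[
(K-1)^k\,\pr\big(L_k\ge(a''/a')^kL_0\big)\to\infty\;.
\]
Since $a'>a$ and $g_k$ is non-decreasing, $L_k\le C\sup_{j\ge1}\rme^{-aj}g_k(j)$, where $j$ runs
over the integers and $C$ does not depend on $k$. We can therefore fix integers $k$ and $j_0$ such
that
\begin{equation}\label{eq:super}
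(K-1)^k\,\pr\Big(\max_{1\le j\le j_0}\rme^{-aj}g_k(j)\ge2\Big)>1\;.
\end{equation}

\emph{Step 4: the choice of the graph.} Fix an edge $e$ and one of its endpoints. We argue first as
if the graph beyond this endpoint were a tree, in which each edge has $K-1$ child edges. Let
$q(t)=\Phi_t\mathbf 1_e$. The factors of the product in \eqref{eq:Phi} dominate $\id$ entrywise.
Hence, if $e''$ lies $l$ generations below $e'$, induction on $l$ gives
\begin{equation}\label{eq:path}
q_{e''}(u+t)\ge q_{e'}(u)\,\rme^{-2at}g_l(t)^2\;.
\end{equation}
Here $g_l$ is built from the increments after time $u$ of the subordinators at the $l$ vertices
between $e'$ and $e''$.

Call a pair $(e',u)$ an individual. Consider the edges $e''$ lying $k$ generations below $e'$ for
which $\rme^{-aj}g_k(j)\ge2$ for some $j\in\{1,\dots,j_0\}$. Each of them gives one offspring
$(e'',u+j)$, where $j$ is the first such integer. Different individuals use the subordinators of
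disjoint sets of vertices, and the birth time of an individual depends only on those used by its
ancestors. We thus obtain a Galton--Watson process, which is supercritical by \eqref{eq:super}.
Along a line of descent, each generation takes between $1$ and $j_0$ units of time and, by
\eqref{eq:path}, multiplies the value of $q$ by at least $4$.

Choose $\varepsilon>0$ with $(1-\varepsilon)j_0^{-1}\log4>2a\varepsilon$. At time $1$, start such a
process from each of the $(K-1)^l$ edges lying $l$ generations below $e$. These processes are
independent. We fix $l$ so large that at least one of them survives with probability at least
$1-\varepsilon/2$. Since $g_l(1)>0$, all their initial values exceed a fixed positive constant with
probability at least $1-\varepsilon/2$. Hence there is $c_\varepsilon>0$ such that, for every
integer $T\ge1$,
\[
\pr\big(|\Phi_T\mathbf 1_e|_1\ge c_\varepsilon4^{T/j_0}\big)\ge1-\varepsilon\;.
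\]
We always have $|\Phi_T\mathbf 1_e|_1\ge\rme^{-2aT}$. So we can fix $T$ such that
\[
\E\log|\Phi_T\mathbf 1_e|_1\ge(1-\varepsilon)\big(Tj_0^{-1}\log4+\log c_\varepsilon\big)
-2a\varepsilon T>0\;.
\]
This bound only requires survival for $T$ generations. It therefore involves only edges at most
$l+kT$ generations below $e$, and it holds for every edge of every $K$-regular graph of
sufficiently large girth. Finite $K$-regular graphs of arbitrarily large girth exist \cite{ES}, and
we take a connected component of one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix the objects of Proposition~\ref{prop:graph}. From now on, limits are taken as
$\beta=\alpha/2\uparrow1$, and constants do not depend on $\beta$ unless they appear in the
statement of the theorem. Choose integers $D=D(\beta)$ such that
\begin{equation}\label{eq:D}
(1-\beta)\sqrt D\to2/a\;.
\end{equation}
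Let $\R^d=\bigoplus_{e\in\mathcal E}\R^D$, and write $y_e\in\R^D$ for the components of $y\in\R^d$.
Let $H_v$ be the subspace of vectors supported on the $K$ edges at $v$. Let $P_v$ be the orthogonal
projection onto $H_v$, so that $\sum_vP_v=2\,\id$.

We take $X=RG$ as in Example~\ref{ex}, where $G$ is a standard Gaussian vector of $H_v$ for a
uniformly chosen vertex $v$. Assumption~\ref{ass:X} then holds. The measure $\sigma$ is irreducible.
Indeed, if $V\cup V^\perp$ contains its support, then each $H_v$ lies in $V$ or in $V^\perp$.
Adjacent subspaces intersect nontrivially and the graph is connected, so they all lie in the same
one.

Multiplying $\nu$ by a constant only changes the unit of time in the definitions of $\Pi_T$ and
$A_t$. We choose this unit so that the matrices $x_kx_k^\top$ take the form
$\rho D^{-1/2}GG^\top$. Here each vertex $v$ carries an independent Poisson process of points
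$(t,\rho,G)$, the pairs $(t,\rho)$ have mean measure $\rmd t\,\rho^{-\beta-1}\rmd\rho$, and the marks
$G$ are standard Gaussian vectors of $H_v$. We prove below that, in this unit and for $\beta$ close
to $1$,
\begin{subequations}
\begin{align}
\lambda(1/a)&<0\;,\label{eq:lneg}\\
\lambda(0)&>0\;.\label{eq:lpos}
\end{align}
\end{subequations}
Fix such a $\beta$. The three conditions in (i) follow from \eqref{eq:lpos}, \eqref{eq:load} and
parts (i) and (iv) of Theorem~\ref{th:criterion}. With bounded batches, the first two conditions
contradict each other. Statement (ii) follows from \eqref{eq:lneg}, \eqref{eq:load} and
Theorem~\ref{th:criterion}(ii). For $b_i=\lceil q^i\rceil$, we use that
$|\log(\eta_i/\eta_{i-1})|\to(2/\alpha)\log q$ and that $n=O(b_N)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lneg}]
We have $A_{1/a}y=\sum_v\zeta_v$, where
\[
\zeta_v=\tfrac12P_vy-D^{-1/2}\sum\rho\,(G^\top y)\,G\in H_v\;,
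\]
and the sum runs over the points of $v$ up to time $1/a$. Write $P_vy=\|P_vy\|w$ with a unit vector
$w\in H_v$, and set $Z=G^\top w$ for each point. Conditioning on the pairs $(\rho,Z)$ shows that
$\zeta_v$ has the law of
\[
\|P_vy\|\Big(\big(\tfrac12-\Sigma_1\big)w-\sqrt{\Sigma_2/D}\;G'\Big)\;,\qquad
\Sigma_1=D^{-1/2}\sum\rho Z^2\;,\quad\Sigma_2=\sum\rho^2Z^2\;.
\]
Here $G'$ is an independent standard Gaussian vector of $H_v\cap w^\perp$.

The variables $\Sigma_1$ and $\Sigma_2$ are positive and stable. Their Laplace transforms are
$\exp(-k_1u^\beta)$ and $\exp(-k_2u^{\beta/2})$, where, by \eqref{eq:D},
\[
k_1=\frac{\Gamma(1-\beta)\,\E|Z|^{2\beta}}{a\beta D^{\beta/2}}\to\frac12\;,\qquad
k_2=\frac{\Gamma(1-\beta/2)\,\E|Z|^\beta}{a\beta}\to\frac{\sqrt2}a\;.
\]
Thus $\Sigma_1\to1/2$ in probability, and $\Sigma_2$ converges in law to $S(1/a)$. A variable with
Laplace transform $\exp(-ku^\vartheta)$ has moment
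$k^{r/\vartheta}\Gamma(1-r/\vartheta)/\Gamma(1-r)$ of order $r<\vartheta$. So $\E\Sigma_1^{s'}$ and
$\E\Sigma_2^{s'/2}$ stay bounded for $s'\in(s,1)$, and
\[
\E|\tfrac12-\Sigma_1|^s\to0\;,\qquad\E\Sigma_2^{s/2}\to a^{-s}m(s)\;.
\]
We have $\E\|P_{v'}G'\|^2\le KD$ if $v'=v$, and $\E\|P_{v'}G'\|^2\le D$ if $v'$ is one of the $K$
neighbours of $v$. For all other $v'$, $P_{v'}\zeta_v=0$. By subadditivity of $r\mapsto r^s$ and
Jensen's inequality,
\[
\E\sum_{v'}\|P_{v'}A_{1/a}y\|^s\le\Big((K+K^{s/2})a^{-s}m(s)+o(1)\Big)\sum_v\|P_vy\|^s\;,
\]
uniformly in $y$. By \eqref{eq:stable}, the factor on the right is less than $1$ for $\beta$ close
to $1$. Iterating and letting $y$ run over a basis, we see that $\E\|A_{1/a}^{(j)}\|^s$ decays
geometrically in $j$. This proves \eqref{eq:lneg}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lpos}]
Let $\|y\|=1$, $y(t)=\Pi_ty$ and $q_e(t)=\|y_e(t)\|^2$. We first show that
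\begin{equation}\label{eq:L2}
\E\Big[\sup_{t\le T}\log^2\|y(t)\|\Big]\le C\;.
\end{equation}
A point $(t,\rho,G)$ multiplies $\|y(t-)\|^2$ by $1+u$, where
\[
u=-2\rho D^{-1/2}\xi^2+\rho^2\xi^2\|G\|^2/D\;,\qquad\xi=G^\top y(t-)/\|y(t-)\|\;.
\]
The jump of $y$ is parallel to $G$, so $1+u\ge\chi$ with $\chi=1-\xi^2/\|G\|^2$. The variable
$1/\chi-1$ is at most the ratio of two independent chi-square variables with $1$ and $KD-1$ degrees
of freedom. Hence $\E\chi^{-4}\le C$. We also have $|\log(1+u)|\le|u|/\chi$ and
$|\log(1+u)-u|\le u^2/\chi$. Averaging over $G$, we obtain for $\rho\le1$
\[
|\E\log(1+u)|\le2\rho D^{-1/2}+C\rho^2\;,\qquad\E\log^2(1+u)\le C\rho^2\;.
\]
For $\rho>1$ we obtain $\E\log^2(1+u)\le C(1+\log^2\rho)$. By \eqref{eq:D}, the integrals of these
bounds against $\rho^{-\beta-1}\rmd\rho$ are bounded. So $\log\|y(t)\|^2$ is the sum of a drift with
bounded rate and a martingale with predictable variation at most $Ct$. Doob's inequality gives
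\eqref{eq:L2}.

A point of the vertex $v$ changes $q_e$, for each edge $e$ at $v$, by
\begin{equation}\label{eq:jump}
-2\rho D^{-1/2}\big(G^\top y(t-)\big)\big(G_e^\top y_e(t-)\big)
+\rho^2Z^2\,(B_vq(t-))_e\,\frac{\|G_e\|^2}D\;.
\end{equation}
Here $Z=G^\top w$, and $w\in H_v$ is a predictable unit vector with $P_vy(t-)=\|P_vy(t-)\|w$. The
points $(t,v,\rho,Z)$ have a deterministic compensator, so they form a Poisson process in which the
marks $Z$ are standard normal. Let $S_v^\beta(t)$ be the sum of $\rho^2Z^2$ over the points of $v$
up to time $t$. These are independent subordinators with Lévy tail
$\beta^{-1}\E|Z|^\beta\,r^{-\beta/2}$. Define the remainder $\mathcal R$ by
\begin{equation}\label{eq:lin}
q(t)=q(0)-2a\int_0^tq(u)\,\rmd u+\sum_v\int_0^tB_vq(u-)\,\rmd S_v^\beta(u)+\mathcal R(t)\;.
\end{equation}

We claim that $\sup_{t\le T}|\mathcal R(t)|_1\to0$ in probability, uniformly in $y$. By
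\eqref{eq:L2}, we may stop the process when $\|y(t)\|$ exceeds a large constant $L$. We may also
ignore the points with $\rho>L$, since with high probability there are none. Three contributions
remain.
\begin{itemize}
\item Consider the first term of \eqref{eq:jump}, summed over the points with $\rho\le1$ at both
endpoints of $e$. Its compensator is $-4((1-\beta)\sqrt D)^{-1}\int_0^tq_e(u)\rmd u$, and the
coefficient tends to $-2a$ by \eqref{eq:D}. The compensated sum is a martingale with variance
$O(1/D)$.
\item The same term, summed in absolute value over the points with $1<\rho\le L$, has mean
$O(D^{-1/2})$.
\item Replacing $\|G_e\|^2/D$ by $1$ in the second term of \eqref{eq:jump} causes a total absolute
error with mean $O(D^{-1/2})$.
\end{itemize}
This proves the claim.

Let $\Phi_T^\beta$ be given by \eqref{eq:Phi} with $S_v^\beta$ in place of $S_v$. The function
$\Phi_t^\beta q(0)$ solves \eqref{eq:lin} with $\mathcal R=0$. By Gronwall's lemma,
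\[
|q(T)-\Phi_T^\beta q(0)|_1\le\sup_{t\le T}|\mathcal R(t)|_1\,
\exp\Big(2aT+K\sum_vS_v^\beta(T)\Big)\to0\quad\text{in probability}\;.
\]
The Lévy tail of $S_v^\beta$ converges to that of $S$, and the jumps smaller than $h\le1$ have
expected sum at most $C\sqrt h$. The truncation argument of Lemma~\ref{lem:block} therefore shows
that $\Phi_T^\beta$ converges in law to $\Phi_T$.

Take any sequence $\beta\uparrow1$ and any unit vectors $y=y^\beta$. Along a subsequence, $q(0)$
converges to a probability vector $\bar q$. Then $\|\Pi_Ty\|^2=|q(T)|_1$ converges in law to
$|\Phi_T\bar q|_1$. By \eqref{eq:L2}, concavity of the logarithm and \eqref{eq:unstable},
\[
\E\log\|\Pi_Ty\|^2\to\E\log\sum_e\bar q_e|\Phi_T\mathbf 1_e|_1
\ge\min_e\E\log|\Phi_T\mathbf 1_e|_1>0\;.
\]
So $\inf_{\|y\|=1}\E\log\|\Pi_Ty\|\ge c>0$ for $\beta$ close to $1$. By independence of the
increments, $\E\log\|\Pi_{jT}\|\ge cj$ for all $j$. This proves \eqref{eq:lpos} and completes the
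proof of Theorem~\ref{th:main}.
\end{proof}

\appendix
\section{Lemmas}

\begin{lemma}\label{lem:anti}
Let $\omega(u)=\sup_w\pr(|\epsilon-w|\le u)+\pr(\|X\|\le u)$, which tends to $0$ as $u\to0$. Let
$1\le i\le N$, and suppose that $\E\|M_N\cdots M_{i+1}y\|^{-s}\le B$ for all unit vectors $y$. Then,
for all $h,u>0$,
\[
\sup_z\pr(\|\theta_N-z\|\le h)\le\omega(u)+B\Big(\frac h{\eta_iu^2}\Big)^s\;.
\]
\end{lemma}

\begin{proof}
Fix $j\in\Omega_i$, and condition on all variables except $\epsilon_j$. By \eqref{eq:rec},
$\theta_N$ is an affine function of $\epsilon_j$ with slope $v=\eta_iM_N\cdots M_{i+1}X_j$. If
$\|v\|\ge h/u$, the event $\|\theta_N-z\|\le h$ confines $\epsilon_j$ to an interval of length $2u$.
Since $X_j$ is independent of $M_N\cdots M_{i+1}$, Markov's inequality gives
$\pr(\|v\|<h/u,\ \|X_j\|>u)\le B(h/(\eta_iu^2))^s$.
\end{proof}

\begin{lemma}\label{lem:batch}
Let $s_0=(1-\beta)/4$, $M=\id-\eta\sum_{j\le b}X_jX_j^\top$ and $\delta=bp_\eta$. There are
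$\eta^\circ,C,\delta^*\in(0,\infty)$ such that, for all $\eta\le\eta^\circ$, $b\ge1$, $\|y\|=1$ and
$s\in(0,s_0]$:
\begin{enumerate}[(a)]
\item $\E[\|My\|^{-s}\ind{\|My\|\le h}]\le C\min(\delta,1)h^{s_0}$ for $h\le1/2$;
\item $\E\|My\|^{-s}\le\rme^{C\delta}$;
\item $\E\|My\|^{-s_0}\le1/2$ if $\delta\ge\delta^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_j=\eta(X_j^\top y)^2$ and $\Sigma=\sum_{j\le b}W_j$. Since
$\|My\|\ge|y^\top My|=|1-\Sigma|$, it suffices to prove the bounds for $|1-\Sigma|$. By
Assumption~\ref{ass:X} and Potter's bound, the density $g$ of $W_1$ on $(0,\infty)$ satisfies
\begin{equation}\label{eq:dens}
w\,g(w)\le Cp_{\eta/w}\le Cp_\eta\max(1,w^{-(1+\beta)/2})\;.
\end{equation}
The support of $\sigma$ spans $\R^d$. By vague convergence and compactness of the sphere,
$\pr(W_1>2)\ge cp_\eta$ for small $\eta$, uniformly in $y$.

Let $h\le1/2$. We use exchangeability, and then integrate \eqref{eq:dens} over an interval of length
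$2h$, conditionally on $W_2,\dots,W_b$. This gives
\begin{align*}
\pr(|1-\Sigma|\le h)&\le2\E[\Sigma\ind{|1-\Sigma|\le h}]=2b\,\E[W_1\ind{|1-\Sigma|\le h}]\\
&\le C\delta h^{2s_0}\,\pr(W_2+\dots+W_b\le3/2)\le C\delta\rme^{-c\delta}h^{2s_0}\;.
\end{align*}
Integrating this bound gives (a), even with $\delta\rme^{-c\delta}$ in place of $\min(\delta,1)$.

On $\{|1-\Sigma|>1/2\}$ we have $|1-\Sigma|^{-s}\le1+2\min(\Sigma,1)$. Since
$\E\min(\Sigma,1)\le C\delta$ by \eqref{eq:kar}, this proves (b).

Finally, $\Sigma/2$ dominates a binomial variable with mean at least $c\delta$. So $\Sigma\to\infty$
in probability as $\delta\to\infty$, uniformly in the other parameters. The contribution of
$\{|1-\Sigma|>1/2\}$ to the negative moment therefore tends to $0$. The remaining contribution is
at most $C\delta\rme^{-c\delta}$. This proves (c).
\end{proof}

Over a block of consecutive iterations, \eqref{eq:rec} acts as $\Delta\mapsto\Pi\Delta+Q$, where
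$\Pi$ is the product of the matrices $M_i$ of the block.

\begin{lemma}\label{lem:block}
Let $0<s<\beta$ and $T>0$. For all blocks with $\hat\eta=\max\eta_i\le\eta^\circ$ and
$\sum\delta_i\le T$, and for all unit vectors $y$,
\[
\E\|\Pi\|^s\le C\;,\qquad\E\|\Pi y\|^{-s_0}\le C\;,\qquad\E\|Q\|^s\le C\hat\eta^{s/2}\;.
\]
Consider a sequence of blocks with $\hat\eta\to0$. If $\max\delta_i\to0$ and $\sum\delta_i\to m$,
then $\Pi$ converges in law to $A_0^{(m)}$. If each block has $m$ iterations and all their loads
tend to $t>0$, then $\Pi$ converges in law to $A_t^{(m)}$.
\end{lemma}

\begin{proof}
For $j\in\Omega_i$ put $x_j=\sqrt{\eta_i}X_j$, and let $\Xi=\prod_j(1+\|x_j\|^2)$, the product
running over the block. Then $\|\Pi\|\le\Xi$, and $\E\Xi^s\le\rme^{CT}$ by \eqref{eq:kar}. The
second bound follows by iterating Lemma~\ref{lem:batch}(b).

The coefficient of $\epsilon_j$ in $Q$ has norm at most
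$\hat\eta^{1/2}\,\Xi\,\|x_j\|/(1+\|x_j\|^2)$. We apply the von Bahr--Esseen inequality
conditionally on the covariates, and then Jensen's inequality. This gives
\[
\E\|Q\|^s\le C\hat\eta^{s/2}\,\E\Big[\Xi^s\Big(\sum_j\min(\|x_j\|,1)^\kappa\Big)^{s/\kappa}\Big]\;.
\]
The inner sum has independent terms in $[0,1]$, and its mean is at most $CT$. So all its moments are
bounded, and Hölder's inequality gives the third bound.

Give the observations of batch $i$ the time label $\sum_{k\le i}\delta_k$, counted from the start of
the block. Consider the first case. The labelled points form a null array, and their mean measure
converges vaguely to $\rmd t\,\nu(\rmd x)$ on the time interval $[0,m]$. They therefore converge to
the Poisson process \cite[Theorem~7.1.21]{KS}. The finitely many limit points with $\|x\|>h$ have
distinct times, so the corresponding observations eventually lie in distinct batches. Hence the
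product formed with these observations alone converges to its Poisson counterpart.

By telescoping, deleting the other observations changes $\Pi$ by at most
$\Xi\sum_j\|x_j\|^2\ind{\|x_j\|\le h}$. By \eqref{eq:kar}, this is asymptotically negligible in
probability as $h\to0$. The same holds for the limiting product, which proves the first convergence.
In the second case, we apply the same argument to the sum $\sum x_jx_j^\top$ over each of the $m$
independent batches.
\end{proof}

The next lemma and its proof are adapted from \cite{FK}.

\begin{lemma}\label{lem:FK}
If $\sigma$ is irreducible and $0\le t<\infty$, then
\[
\lambda(t)=\lim_{m\to\infty}\frac1m\inf_{\|y\|=1}\E\log\|A_t^{(m)}y\|\;.
\]
\end{lemma}

\begin{proof}
The limit $\lambda_-$ exists by superadditivity, and $\lambda_-\le\lambda(t)$. By
Lemma~\ref{lem:block} and Fatou's lemma, $\E\|A_t\|^s<\infty$ for $s<\beta$, and
$\sup_y\E\|A_ty\|^{-s_0}<\infty$. Hence $y\mapsto\E\log\|A_ty\|$ is continuous on the sphere, and the
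directions of $A_t^{(k)}y$ form a Feller chain.

Start this chain at a point that attains the infimum for $m$, and average its laws over the first
$m$ steps. Any limit point of these averages is a stationary measure under which $\E\log\|A_ty\|$
has mean $\lambda_-$. Some ergodic component has mean at most $\lambda_-$. By Birkhoff's theorem,
the subspace
\[
V=\Big\{y:\ \limsup_m m^{-1}\log\|A_t^{(m)}y\|\le\lambda_-\ \text{almost surely}\Big\}
\]
is not $\{0\}$. By Fubini's theorem, $A_tV\subset V$ almost surely.

The support of the law of $A_t$ contains $\id-xx^\top$ for every $x$ in the support of $\nu$. So
$xx^\top V\subset V$, which means that $x\in V\cup V^\perp$. By irreducibility $V=\R^d$, and hence
$\lambda(t)\le\lambda_-$.
\end{proof}

\begin{lemma}\label{lem:one}
Suppose that the function $\ell$ in \eqref{eq:ell} satisfies $\inf\ell>0$. Then there are
$s\in(0,s_0]$ and $c,\eta'>0$ such that, for all $\eta\le\eta'$ and all unit vectors $v,y$,
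\[
\E\|v-\eta XX^\top y\|^{-s}\le1-cp_\eta\;.
\]
\end{lemma}

\begin{proof}
Let $x=\sqrt\eta X$, $W=(x^\top y)^2$ and $\Lambda=\log\|v-xx^\top y\|$. We have
$\Lambda\le\log(1+\|x\|^2)$. If $\|x\|^2\le1/2$, then $|\Lambda|\le2\|x\|^2$.

Suppose that $\rme^\Lambda\le h\le1/2$. Then $\|x\|\sqrt W\ge1/2$ and $|v^\top y-W|\le h$. So either
$\|x\|>h^{-1/8}$, or $W$ lies in a fixed interval of length $2h$ and $W\ge h^{1/4}/4$. By Potter's
bound and \eqref{eq:dens},
\[
\pr(\rme^\Lambda\le h)\le Cp_\eta\big(h^{\alpha/16}+h^{1/2}\big)\;.
\]
Consequently $\pr(|\Lambda|>u)\le Cp_\eta\rme^{-cu}$ for $u\ge1$, uniformly in $v$, $y$ and small
$\eta$.

Together with \eqref{eq:kar}, these bounds have two consequences. First,
$\E[\Lambda^2\rme^{s|\Lambda|}]\le Cp_\eta$ for small $s$. Second, the sets $\{\|x\|\le h\}$ and
$\{|\Lambda|>1/h\}$ contribute negligibly to $p_\eta^{-1}\E\Lambda$ as $h\to0$. By vague convergence
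and compactness of the sphere, $p_\eta^{-1}\E\Lambda\to\ell(v,y)$ uniformly in $v,y$ as $\eta\to0$.
For small $\eta$, Taylor's formula now gives
\[
\E\rme^{-s\Lambda}\le1-\tfrac12sp_\eta\inf\ell+Cs^2p_\eta\;,
\]
and it remains to choose $s$ small.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Biggins} J.~D. Biggins. Chernoff's theorem in the branching random walk.
\emph{J. Appl. Probab.} 14, 1977.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge
University Press, 1989.

\bibitem{BGY} J. Blanchet, P. Glynn and W. Yang. Statistical inference for stochastic gradient
descent: beyond finite variance. arXiv:2605.26000, 2026.

\bibitem{BMY} J. Blanchet, A. Mijatović and W. Yang. Limit theorems for stochastic gradient descent
with infinite variance. arXiv:2410.16340, 2024.

\bibitem{DM} E. Damek and S. Mentemeier. Analysing heavy-tail properties of stochastic gradient
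descent by means of stochastic recurrence equations. arXiv:2403.13868, 2024.

\bibitem{DW} R.~A. Davis and W. Wu. M-estimation for linear regression with infinite variance.
\emph{Probab. Math. Statist.} 17, 1997.

\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Second
edition, Springer, 1998.

\bibitem{ES} P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler
Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe} 12, 1963.

\bibitem{FK} H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces.
\emph{Israel J. Math.} 46, 1983.

\bibitem{GKS} B. Głowacki, R. Kulik and P. Soulier. Convergence of stochastic gradient descent with
mini-batching and infinite variance. arXiv:2605.07184, 2026.

\bibitem{GSZ} M. Gürbüzbalaban, U. Şimşekli and L. Zhu. The heavy-tail phenomenon in SGD.
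\emph{ICML}, 2021.

\bibitem{HM} L. Hodgkinson and M.~W. Mahoney. Multiplicative noise and heavy tails in stochastic
optimization. \emph{ICML}, 2021.

\bibitem{KRSJ} S.~P. Karimireddy, Q. Rebjock, S.~U. Stich and M. Jaggi. Error feedback fixes SignSGD
and other gradient compression schemes. \emph{ICML}, 2019.

\bibitem{Kingman} J.~F.~C. Kingman. The first birth problem for an age-dependent branching process.
\emph{Ann. Probab.} 3, 1975.

\bibitem{KS} R. Kulik and P. Soulier. \emph{Heavy-Tailed Time Series}. Springer, 2020.

\bibitem{LLRW} J. Li, Z. Lou, S. Richter and W.~B. Wu. Stochastic gradient descent: a nonlinear time
series perspective. arXiv:2610.20894, 2026.

\bibitem{LLWW} X. Li, Q. Lei, Z. Wei and W.~B. Wu. Exact tail laws for nonlinear SGD with
infinite-variance gradients. arXiv:2610.23750, 2026.

\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}
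22, 1951.

\bibitem{Wang} H. Wang, M. Gürbüzbalaban, L. Zhu, U. Şimşekli and M.~A. Erdogdu. Convergence rates
of stochastic gradient descent under infinite noise variance. \emph{NeurIPS}, 2021.

\end{thebibliography}

\end{document}
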